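\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Weak Dynamic Programming Principle\\ for Mixed Stopping/Control Problems with $\cE^f$-expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weak dynamic programming principle of Dumitrescu, Quenez and Sulem for the control and stopping of a jump diffusion under a nonlinear expectation defined by a BSDE. We keep their assumptions: Lipschitz coefficients, a compact control set, a driver satisfying the comparison condition, and rewards of polynomial growth, Lipschitz in the state and continuous in time before the horizon, and only Borel at the horizon. The proof rests on one splitting identity, which is immediate for finite mixtures of strategies and extends by two passages to the limit. It uses neither reflected BSDEs nor conditioning on paths. When the driver is also continuous in time, we recover the viscosity property of the value function.
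\end{abstract}

\textbf{Key-words:} weak dynamic programming principle, mixed optimal control/stopping, $\cE^f$-expectation, BSDE with jumps, Borel reward, viscosity solution.

\section{Introduction}

Consider an agent who steers a jump diffusion $X^{\alpha,t,x}$ by a control $\alpha$ and ends the game at a stopping time $\tau\le T$. She receives $\bar h(\tau,X_\tau)$, where $\bar h=h$ before $T$ and $\bar h=g$ at $T$. If she evaluates this reward by the nonlinear expectation $\cE^{\alpha,t,x}$ of a backward stochastic differential equation (BSDE), her value function is
\[
u(t,x)=\sup_{\alpha,\tau}\ \cE^{\alpha,t,x}_{t,\tau}\big[\bar h(\tau,X^{\alpha,t,x}_\tau)\big].
\]
For a Borel function $g$, the function $u$ need not be semicontinuous. A \emph{weak} dynamic programming principle (DPP) then replaces the Bellman equation by two inequalities, one for each semicontinuous envelope of $u$.

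Bouchard and Touzi (2011) \cite{BT} obtained such a principle for linear expectations, with a lower semicontinuity assumption for one of the inequalities. Dumitrescu, Quenez and Sulem (2016) \cite[Theorem 3.14]{DQS} proved both inequalities for $\cE^f$-expectations and Borel $g$. They first turn the problem into one of control of reflected BSDEs. They then split processes, stochastic integrals and the reflected system along a fixed past path, prove a separate measurability theorem, build predictable $\varepsilon$-optimal controls from a Hilbert basis, and establish a Fatou lemma for reflected BSDEs. The same scheme is applied to games in \cite{DQS2}.

Conditioning on the past is delicate even for linear expectations; see Claisse, Talay and Tan (2016) \cite{CTT}, and De Angelis and Milazzo \cite{DM} for problems with stopping. Another approach optimizes over laws on a path space and uses regular conditional probabilities. It is developed for control and stopping by El Karoui and Tan \cite{ET}, and for BSDEs with measurable data by Possama\"i, Tan and Zhou (2018) \cite{PTZ} and, with jumps, by Possama\"i, Rodrigues and Saplaouras \cite{PRS}.

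In this paper we prove the weak DPP of \cite{DQS}, under the same assumptions (Assumption \ref{H}), without conditioning on a path. We call the pair $(\alpha,\tau)$ a \emph{strategy}, and make two observations.
\begin{itemize}
\item Finite mixtures, over events known at time $s$, of strategies that ignore the past before $s$ are dense among all strategies starting at $s$. Hence a strategy is the same thing as an $\F_s$-measurable random choice $\xi$ of a strategy that ignores the past.
\item Let $J_s$ be the deterministic criterion. The statement ``$J_s$ is Borel, and the conditional reward at time $s$ is $J_s(X_s,\xi)$'' follows from this density when the reward function is bounded and continuous. The statement survives dominated pointwise limits of reward functions. So it holds for Borel rewards.
\end{itemize}
This gives splitting, measurability and concatenation together. The sub-optimality principle then follows by right-continuity of paths, and the super-optimality principle by one measurable selection. We rely only on the basic theory of Lipschitz SDEs and non-reflected BSDEs, and on two textbook results of measure theory.

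Several ingredients are borrowed. Approximating a random initial \emph{state} by simple random variables is an argument of Peng (see \cite{BL,LP}); we apply it to the state, the control and the stopping time at once. Approximation by step controls goes back to Krylov \cite{Kr}. The Jankov--von Neumann theorem is applied to a space of controls by Soner and Touzi (2002) \cite{ST}, and a variant is used in \cite{DQS}. From \cite{DQS} we also take the discretization of stopping times from the right, and the idea of reaching Borel rewards by a monotone class argument, which serves there for measurability alone.

Section \ref{s2} describes the model and lists the standard facts we use. Section \ref{s3} contains the proof of the weak DPP. In Section \ref{s4} we deduce the viscosity property for drivers that are continuous in time. The two results of measure theory are stated in the Appendix.

\section{Formulation of the problem}\label{s2}

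Fix $T>0$. Let $(\Omega,\F,P)$ be a complete probability space, for instance the canonical space of \cite{DQS}. It carries a real Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times\bE$, where $\bE=\R^n\setminus\{0\}$. The intensity of $N$ is $dr\,\nu(de)$, with $\int_\bE(1\wedge|e|)\,\nu(de)<\infty$. We write $\tilde N$ for the compensated measure and $L^2_\nu$ for $L^2(\bE,\nu)$.

Let $\FF^t=(\F^t_r)_{t\le r\le T}$ be generated by the increments of $W$ and $N$ after time $t$ and by the null sets. This filtration satisfies the usual conditions, $\F^t_t$ is trivial, and $\F^t_T$ is countably generated up to null sets. Moreover,
\begin{equation}\label{indep}
\F^t_r=\F^t_s\vee\F^s_r\quad(t\le s\le r),\qquad \F^t_s\text{ and }\F^s_T\text{ are independent}.
\end{equation}
Let $\bA\subset\R^m$ be compact and nonempty. For $t\le s$, let $\cA^t_s$ be the set of $\FF^t$-predictable $\bA$-valued processes on $(s,T]$, and $\cT^t_s$ the set of $\FF^t$-stopping times with values in $[s,T]$.

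\begin{assumption}\label{H}
There are $C>0$, $p\ge1$ and $\Psi\in L^2_\nu$ such that the following hold.
\begin{itemize}
\item[(i)] The functions $b,\sigma:\R\times\bA\to\R$ are Lipschitz. The function $\beta:\R\times\bA\times\bE\to\R$ is bounded and Borel. For each $e$, the function $\beta(\cdot,\cdot,e)$ is bounded by $C\Psi(e)$ and is $C\Psi(e)$-Lipschitz.
\item[(ii)] The driver $f:\bA\times[0,T]\times\R^3\times L^2_\nu\to\R$ is Borel and $C$-Lipschitz in $(a,x,y,z,k)$, and $|f(a,r,x,0,0,0)|\le C(1+|x|^p)$. Moreover,
\[
f(a,r,x,y,z,k_2)-f(a,r,x,y,z,k_1)\ge\langle\gamma(a,r,x,y,z,k_1,k_2),k_2-k_1\rangle_\nu
\]
for a Borel $L^2_\nu$-valued map $\gamma$ with $\gamma\ge-1$ and $|\gamma|\le\Psi$.
\item[(iii)] The function $g:\R\to\R$ is Borel. The function $h:[0,T]\times\R\to\R$ is continuous in $r$ and Lipschitz in $x$ uniformly in $r$. Moreover, $|h(r,x)|+|g(x)|\le C(1+|x|^p)$.
\end{itemize}
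\end{assumption}

This assumption is in force throughout. We put $\bar h(r,x):=h(r,x)\one_{r<T}+g(x)\one_{r=T}$.

For $\alpha\in\cA^t_s$ and $\eta\in L^2(\F^t_s)$, let $X=X^{\alpha,s,\eta}$ solve
\[
dX_r=b(X_r,\alpha_r)\,dr+\sigma(X_r,\alpha_r)\,dW_r+\int_\bE\beta(X_{r-},\alpha_r,e)\,\tilde N(dr,de),\qquad X_s=\eta .
\]
For $\tau\in\cT^t_s$ and $\zeta\in L^2(\F^t_\tau)$, put $\cE^{\alpha,s,\eta}_{r,\tau}[\zeta]:=Y_r$, where $(Y,Z,K)$ is the square integrable solution on $[s,T]$ of
\[
-dY_r=\one_{r\le\tau}\,f(\alpha_r,r,X_r,Y_r,Z_r,K_r)\,dr-Z_r\,dW_r-\int_\bE K_r(e)\,\tilde N(dr,de),\qquad Y_T=\zeta .
\]
Both solutions exist and are unique, $X$ and $Y$ are right-continuous with left limits, and $Y=\zeta$ on $[\tau,T]$ (see \cite{Ku,BBP,QS}). A solution in $\FF^s$ is also a solution in $\FF^t$, so the notation need not mention $t$. The value function is the deterministic function
\begin{equation}\label{value}
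u(s,x):=\sup_{\alpha\in\cA^s_s}\ \sup_{\tau\in\cT^s_s}\ \cE^{\alpha,s,x}_{s,\tau}\big[\bar h(\tau,X^{\alpha,s,x}_\tau)\big].
\end{equation}

We use the following standard properties. The letter $c$ denotes a constant that may change from line to line.

\medskip\noindent
\textbf{Estimates} (\cite{Ku}, \cite[Proposition 2.2]{BBP}). For $q\ge2$ and $X'=X^{\alpha',s,\eta'}$,
\begin{equation}\label{sde}
\E\sup_r|X_r|^q\le c_q(1+\E|\eta|^q),\qquad
\E\sup_r|X_r-X'_r|^2\le c\,\E\Big[|\eta-\eta'|^2+\int_s^T|\alpha_r-\alpha'_r|^2dr\Big].
\end{equation}
For two BSDEs with $C$-Lipschitz drivers $F,F'$ and terminal values $\zeta,\zeta'$,
\begin{equation}\label{bsde}
\E|Y_s-Y'_s|^2\le c\,\E\Big[|\zeta-\zeta'|^2+\int_s^T|(F-F')(r,Y_r,Z_r,K_r)|^2dr\Big].
\end{equation}

\noindent
\textbf{Comparison} (\cite[Theorem 4.2]{QS}). The process $Y$ does not decrease if $\zeta$ is increased, or if a nonnegative square integrable process is added to the driver.

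\medskip\noindent
\textbf{Flow and locality.} These are consequences of uniqueness. Restarting $X$ from $X_{s'}$ at a time $s'\ge s$ changes neither $X$ nor $Y$ on $[s',T]$. For stopping times $\rho\le\tau$ we have $\cE_{s,\tau}[\zeta]=\cE_{s,\rho}[\cE_{\rho,\tau}[\zeta]]$. The process $X$ up to $\rho$ and the operator $\cE_{s,\rho}$ depend only on the control up to $\rho$. Finally, if the data of two such equations on $[s,T]$ agree on an event $A\in\F^t_s$, then so do the solutions. Indeed, the first solution on $A$ and the second on $A^c$ together solve the second equation.

\medskip
By \eqref{sde} and \eqref{bsde}, we have $|u(s,x)|\le c(1+|x|^p)$. Taking $\tau=s$ in \eqref{value} gives $u\ge\bar h$, and $u(T,\cdot)=g$. Let $u^*$ and $u_*$ be the upper and lower semicontinuous envelopes of $u$ on $[0,T]\times\R$, and put
\[
\bar u^*(s,x):=u^*(s,x)\one_{s<T}+g(x)\one_{s=T},\qquad
\bar u_*(s,x):=u_*(s,x)\one_{s<T}+g(x)\one_{s=T}.
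\]
These functions are Borel and of polynomial growth. Since $h$ is continuous,
\begin{equation}\label{order}
\bar h\le\bar u_*\le u\le\bar u^*.
\end{equation}

\section{Weak Dynamic Programming Principle}\label{s3}

In this section the initial time $t$ is fixed, and we write $\F_r$ for $\F^t_r$. We first describe strategies as random elements of a Polish space. We then prove the splitting identity, and deduce the DPP from it.

\subsection{Spaces of strategies}

For $s\in[t,T]$, put
\[
\Gamma_s:=\cA^t_s\times\cT^t_s,\qquad \Lambda_s:=\cA^s_s\times\cT^s_s\subset\Gamma_s .
\]
Strategies in $\Gamma_s$ may use the past before $s$, and those in $\Lambda_s$ may not. We use the bounded distance
\[
d\big((\alpha,\tau),(\alpha',\tau')\big):=\E\Big[\int_s^T|\alpha_r-\alpha'_r|\,dr+|\tau-\tau'|\Big],
\]
and identify strategies at distance zero. Both spaces are complete, because $\bA$ is closed and an a.s.\ limit of stopping times is a stopping time. They are subsets of separable $L^1$ spaces, hence Polish. For $s=T$ they reduce to one point.

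\begin{lemma}[Continuity]\label{cont}
Let $\eta_n\to\eta$ in $L^2(\F_s)$ and $(\alpha^n,\tau_n)\to(\alpha,\tau)$ in $\Gamma_s$. Put $X^n=X^{\alpha^n,s,\eta_n}$ and $X=X^{\alpha,s,\eta}$.
\begin{itemize}
\item[(i)] We have $X^n_{\tau_n}\to X_\tau$ in $L^2$.
\item[(ii)] If $\zeta_n\in L^2(\F_{\tau_n})$ tends to $\zeta\in L^2(\F_\tau)$ in $L^2$, then $\cE^{\alpha^n,s,\eta_n}_{s,\tau_n}[\zeta_n]\to\cE^{\alpha,s,\eta}_{s,\tau}[\zeta]$ in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\bA$ is bounded, $\alpha^n\to\alpha$ in $L^2(dr\otimes dP)$. So $\E\sup_r|X^n_r-X_r|^2\to0$ by \eqref{sde}. The set $I_n=\{(r,\omega):\tau\wedge\tau_n<r\le\tau\vee\tau_n\}$ has measure $\E|\tau_n-\tau|\to0$. By the It\^o isometry,
\[
\E|X_{\tau_n}-X_\tau|^2\le c\,\E\int_s^T\one_{I_n}(1+|X_r|^2)\,dr\to0,
\]
which gives (i). Along the solution $(Y,Z,K)$ of the limit BSDE, the two drivers in (ii) differ by at most
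\[
C|\alpha^n_r-\alpha_r|+C|X^n_r-X_r|+\one_{I_n}|f(\alpha_r,r,X_r,Y_r,Z_r,K_r)|.
\]
This tends to $0$ in $L^2(dr\otimes dP)$, so \eqref{bsde} gives (ii).
\end{proof}

Let $\mathbb L_s$ be the space of $\F_s$-measurable maps $\xi:\Omega\to\Lambda_s$, up to a.s.\ equality, with the distance $\E[d(\xi,\xi')]$. Since $\Lambda_s$ is Polish and bounded, $\mathbb L_s$ is complete and the simple maps are dense in it. Suppose that $\xi$ is simple, equal to $(\alpha^i,\tau^i)\in\Lambda_s$ on the cell $A_i$ of a finite $\F_s$-measurable partition. We associate with $\xi$ the \emph{mixture}
\[
\xi^\sharp:=\Big(\sum_i\one_{A_i}\alpha^i,\ \sum_i\one_{A_i}\tau^i\Big)\in\Gamma_s .
\]

\begin{lemma}[Strategies as random elements of $\Lambda_s$]\label{iso}
The map $\xi\mapsto\xi^\sharp$ extends to an isometry of $\mathbb L_s$ onto $\Gamma_s$.
\end{lemma}

\begin{proof}
Write two simple maps $\xi,\xi'$ on a common partition, with values $\lambda_i,\lambda'_i$. The independence in \eqref{indep} gives
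\[
d(\xi^\sharp,\xi'^\sharp)=\sum_iP(A_i)\,d(\lambda_i,\lambda'_i)=\E[d(\xi,\xi')].
\]
By completeness, the map extends to an isometry with closed range. It remains to approximate any $(\alpha,\tau)\in\Gamma_s$ by mixtures.

For $r\ge s$, call an event \emph{$r$-elementary} if it agrees with an event of $\F^s_r$ on each cell of some finite $\F_s$-measurable partition. By \eqref{indep}, these events form an algebra that generates $\F_r$. Hence they approximate every event of $\F_r$ in probability.

The control $\alpha$ is predictable. It can therefore be approximated in $L^1(dr\otimes dP)$ by finite sums $\sum_jv_j\one_{B_j}\one_{(r_j,T]}$, with $v_j\in\R^m$, $r_j\ge s$ and $B_j\in\F_{r_j}$. We may take each $B_j$ to be $r_j$-elementary. Replace each of the finitely many values of such a sum by a nearest point of $\bA$. This gives a control $\alpha'$, and at most doubles the error.

For $\tau$, take a grid $s=s_0<\dots<s_l=T$ of small mesh. Choose $s_j$-elementary events $D_j$ close to $\{\tau\le s_j\}$, with $D_l=\Omega$, and put $\tau'(\omega):=\min\{s_j:\omega\in D_j\}$. Outside an event of arbitrarily small probability, $|\tau'-\tau|$ is at most the mesh.

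Finitely many partitions were used. On each cell of their common refinement, $(\alpha',\tau')$ agrees with an element of $\Lambda_s$. So it is a mixture.
\end{proof}

\subsection{Splitting and measurability}

Let $\varphi:[0,T]\times\R\to\R$ be a Borel function of polynomial growth. For $(\alpha,\tau)\in\Gamma_s$ and an $\F_s$-measurable $\eta$ with finite moments of all orders, define the conditional reward
\[
R^\varphi_s\big(\eta,(\alpha,\tau)\big):=\cE^{\alpha,s,\eta}_{s,\tau}\big[\varphi(\tau,X^{\alpha,s,\eta}_\tau)\big]\in L^2(\F_s).
\]
For $x\in\R$ and $\lambda\in\Lambda_s$, the variable $R^\varphi_s(x,\lambda)$ is $\F^s_s$-measurable, hence a.s.\ constant. We call this constant $J^\varphi_s(x,\lambda)$.

\begin{theorem}[Splitting identity]\label{split}
The function $J^\varphi_s$ is Borel on $\R\times\Lambda_s$. For every $\eta$ as above and every $\xi\in\mathbb L_s$,
\begin{equation}\label{key}
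R^\varphi_s(\eta,\xi^\sharp)(\omega)=J^\varphi_s\big(\eta(\omega),\xi(\omega)\big)\qquad\text{for a.e. }\omega .
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\varphi$ is bounded and continuous. By Lemma \ref{cont}, the map $R^\varphi_s$ is continuous from $L^2(\F_s)\times\Gamma_s$ to $L^2$. In particular, $J^\varphi_s$ is continuous. For simple $\eta$ and $\xi$, the identity \eqref{key} is the locality property. In general, take simple $(\eta_n,\xi_n)\to(\eta,\xi)$ a.s., with $\eta_n\to\eta$ in $L^2$. Then $\xi_n^\sharp\to\xi^\sharp$ by Lemma \ref{iso}. The left side of \eqref{key} converges in $L^2$ and the right side converges a.s., so \eqref{key} holds.

Next, suppose that the theorem holds for functions $\varphi_n$ that have a common polynomial bound and converge pointwise to $\varphi$. For each fixed $\eta$ and $(\alpha,\tau)$, we have $\varphi_n(\tau,X_\tau)\to\varphi(\tau,X_\tau)$ in $L^2$, by \eqref{sde} and dominated convergence. By \eqref{bsde},
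\[
R^{\varphi_n}_s\big(\eta,(\alpha,\tau)\big)\to R^\varphi_s\big(\eta,(\alpha,\tau)\big)\quad\text{in }L^2 .
\]
In particular, $J^{\varphi_n}_s\to J^\varphi_s$ at \emph{every} point of $\R\times\Lambda_s$. Hence $J^\varphi_s$ is Borel, and both sides of \eqref{key} pass to the limit.

By Lemma \ref{baire}, the theorem therefore holds for all bounded Borel $\varphi$. The general case follows by taking $\varphi_n=(-n)\vee(\varphi\wedge n)$.
\end{proof}

We now take $\varphi=\bar h$ and write $J_s:=J^{\bar h}_s$, so that $u(s,x)=\sup_{\lambda\in\Lambda_s}J_s(x,\lambda)$.

\begin{corollary}\label{cor}
Let $(\alpha,\tau)\in\Gamma_t$, $X=X^{\alpha,t,x}$ and $Y_r=\cE^{\alpha,t,x}_{r,\tau}[\bar h(\tau,X_\tau)]$. Let $\xi\in\mathbb L_s$, and suppose that $(\alpha|_{(s,T]},\tau)$ agrees with $\xi^\sharp$ on an event $A\in\F_s$. Then $Y_s=J_s(X_s,\xi)$ a.s.\ on $A$.
\end{corollary}

\begin{proof}
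By flow and locality, $Y_s=R^{\bar h}_s(X_s,\xi^\sharp)$ on $A$. Now apply \eqref{key}.
\end{proof}

\subsection{The sub- and super-optimality principles}

\begin{theorem}[Weak dynamic programming principle]\label{main}
Under Assumption \ref{H}, for all $(t,x)\in[0,T]\times\R$ and $\theta\in\cT^t_t$,
\begin{align}
u(t,x)&\le\sup_{\alpha\in\cA^t_t}\sup_{\tau\in\cT^t_t}\cE^{\alpha,t,x}_{t,\theta\wedge\tau}\Big[h(\tau,X^{\alpha,t,x}_\tau)\one_{\tau<\theta}+\bar u^*(\theta,X^{\alpha,t,x}_\theta)\one_{\tau\ge\theta}\Big],\label{sub}\\
u(t,x)&\ge\sup_{\alpha\in\cA^t_t}\sup_{\tau\in\cT^t_t}\cE^{\alpha,t,x}_{t,\theta\wedge\tau}\Big[h(\tau,X^{\alpha,t,x}_\tau)\one_{\tau<\theta}+\bar u_*(\theta,X^{\alpha,t,x}_\theta)\one_{\tau\ge\theta}\Big].\label{super}
\end{align}
Both inequalities remain true if $\theta=\theta^\alpha$ depends on the control.
\end{theorem}

\begin{proof}
The case $t=T$ is trivial, so let $t<T$. We argue for one strategy $(\alpha,\tau)\in\Gamma_t$ at a time, so $\theta$ may depend on it. Write $X=X^{\alpha,t,x}$, $\cE=\cE^{\alpha,t,x}$ and $\rho=\theta\wedge\tau$.

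\medskip\noindent
\emph{Proof of \eqref{sub}.} Let $Y_r=\cE_{r,\tau}[\bar h(\tau,X_\tau)]$ and $s\in[t,T]$. By Lemma \ref{iso}, the strategy $(\alpha|_{(s,T]},\tau\vee s)$ equals $\xi^\sharp$ for some $\xi\in\mathbb L_s$. Corollary \ref{cor} gives
\[
Y_s=J_s(X_s,\xi)\le u^*(s,X_s)\qquad\text{a.s. on }\{s\le\tau\}.
\]
Outside one null set, this holds for all rational $s\in[t,T]$. On $\{\theta<\tau\}$, let $s$ decrease to $\theta$ along the rationals. Since $X$ and $Y$ are right-continuous and $u^*$ is upper semicontinuous, we get $Y_\theta\le u^*(\theta,X_\theta)=\bar u^*(\theta,X_\theta)$. On $\{\tau\le\theta\}$ we have $Y_\rho=\bar h(\tau,X_\tau)$. With \eqref{order}, this gives
\[
Y_\rho\le h(\tau,X_\tau)\one_{\tau<\theta}+\bar u^*(\theta,X_\theta)\one_{\tau\ge\theta}\qquad\text{a.s.}
\]
Since $Y_t=\cE_{t,\rho}[Y_\rho]$, comparison and a supremum over $(\alpha,\tau)$ yield \eqref{sub}.

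\medskip\noindent
\emph{Proof of \eqref{super}.} By \eqref{order}, the terminal value in \eqref{super} is at most $\zeta:=\bar u_*(\rho,X_\rho)$. So it suffices to show that $\cE_{t,\rho}[\zeta]\le u(t,x)$.

Fix $n\ge1$ and put $s_k=t+k(T-t)/n$ for $0\le k\le n$. Let $\rho_n$ be the first grid point in $[\rho,T]$, and put $\zeta_n:=\bar u_*(\rho_n,X_{\rho_n})$. For each $k$, the set
\[
\big\{(y,\lambda)\in\R\times\Lambda_{s_k}:\ J_{s_k}(y,\lambda)>\bar u_*(s_k,y)-1/n\big\}
\]
is Borel by Theorem \ref{split}. It projects onto $\R$, because $\bar u_*\le u$. By Theorem \ref{jvn}, it contains the graph of a universally measurable map $\lambda_k:\R\to\Lambda_{s_k}$. Since $\F_{s_k}$ contains the null sets, $\xi_k:=\lambda_k(X_{s_k})$ belongs to $\mathbb L_{s_k}$.

Let $(\tilde\alpha,\tilde\tau)\in\Gamma_t$ be the strategy that applies $\alpha$ up to $\rho_n$ and then follows $\xi_k^\sharp$ on the event $\{\rho_n=s_k\}\in\F_{s_k}$. Let $\tilde X$ and $\tilde Y$ be its state and reward processes, as in Corollary \ref{cor}. Then $\tilde X=X$ up to $\rho_n$, and the corollary gives
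\[
\tilde Y_{\rho_n}=J_{s_k}\big(X_{s_k},\lambda_k(X_{s_k})\big)\ge\zeta_n-1/n\qquad\text{a.s. on }\{\rho_n=s_k\}.
\]
The variable $\zeta_n\wedge\zeta$ is $\F_{\rho_n}$-measurable. By flow and comparison,
\begin{equation}\label{last}
u(t,x)\ge\tilde Y_t=\cE_{t,\rho_n}[\tilde Y_{\rho_n}]\ge\cE_{t,\rho_n}\big[(\zeta_n\wedge\zeta)-1/n\big].
\end{equation}

Now let $n\to\infty$, and note that $\rho\le\rho_n\le\rho+T/n$. On $\{\rho=T\}$ we have $\zeta_n=\zeta$. On $\{\rho<T\}$ we have $\liminf_n\zeta_n\ge\zeta$, since $X$ is right-continuous and $\bar u_*$ is lower semicontinuous on $[0,T)\times\R$. Thus $\zeta_n\wedge\zeta\to\zeta$ a.s. The convergence also holds in $L^2$, with dominating variable $c(1+\sup_r|X_r|^p)$. By Lemma \ref{cont}(ii), the right side of \eqref{last} tends to $\cE_{t,\rho}[\zeta]$.
\end{proof}

\section{The HJB variational inequality}\label{s4}

Theorem \ref{main} is applied in \cite[Theorem 4.4]{DQS} to a Hamilton--Jacobi--Bellman (HJB) variational inequality. We show that this application also needs no reflected BSDE. For $\phi\in C^{1,2}([0,T]\times\R)$, put $B^a\phi(t,x):=\phi(t,x+\beta(x,a,\cdot))-\phi(t,x)$ and
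\[
H\phi(a,t,x):=\partial_t\phi+b\,\partial_x\phi+\tfrac12\sigma^2\partial_{xx}\phi+\int_\bE\big(B^a\phi-\beta\,\partial_x\phi\big)\,d\nu+f\big(a,t,x,\phi,\sigma\partial_x\phi,B^a\phi\big).
\]
The equation is $\min(u-h,-\sup_{a\in\bA}Hu)=0$ on $[0,T)\times\R$, with $u(T,\cdot)=g$.

\begin{theorem}\label{visc}
In addition to Assumption \ref{H}, suppose that $f$ is continuous in time. Then $u^*$ is a viscosity subsolution and $u_*$ is a viscosity supersolution. That is, for $(t_0,x_0)\in[0,T)\times\R$ and $\phi\in C^{1,2}([0,T]\times\R)$:
\begin{itemize}
\item[(i)] if $\phi\ge u^*$ with equality at $(t_0,x_0)$, then $\min(\phi-h,-\sup_aH\phi)\le0$ at $(t_0,x_0)$;
\item[(ii)] if $\phi\le u_*$ with equality at $(t_0,x_0)$, then $\min(\phi-h,-\sup_aH\phi)\ge0$ at $(t_0,x_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $0<\varepsilon<T-t_0$, put
\[
q(t,x):=(t-t_0)^2+(x-x_0)^2-\varepsilon^2,\qquad O:=\{q<0\}\subset[0,T)\times\R,\qquad \psi^\pm:=\phi\pm\varepsilon q .
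\]
By dominated convergence, $H\psi^\pm(a,t,x)$ is jointly continuous in $(\varepsilon,a,t,x)$, up to $\varepsilon=0$. For $(t,x)\in O$ and $\alpha\in\cA^t_t$, let $\theta^\alpha<T$ be the exit time of $(r,X_r)$ from $O$, where $X=X^{\alpha,t,x}$. As $\beta$ is bounded, $X$ is bounded up to $\theta^\alpha$. By It\^o's formula, $\psi^\pm(r,X_r)$ solves the BSDE of Section \ref{s2} up to $\theta^\alpha$, with the process $-H\psi^\pm(\alpha_r,r,X_r)$ added to the driver.

(i) Suppose that $\phi>h$ and $\sup_aH\phi<0$ at $(t_0,x_0)$. For small $\varepsilon$, we have $\psi^+\ge h$ on $O$ and $H\psi^+\le0$ on $\bA\times O$. Outside $O$ we have $\psi^+\ge u^*$. By comparison, each term in the supremum in \eqref{sub}, with $\theta=\theta^\alpha$, is at most $\psi^+(t,x)$. Hence $u\le\psi^+$ on $O$. This gives $u^*(t_0,x_0)\le\phi(t_0,x_0)-\varepsilon^3$, a contradiction.

(ii) By \eqref{order}, $\phi\ge h$ at $(t_0,x_0)$. Suppose that $H\phi(a,t_0,x_0)>0$ for some $a\in\bA$. For small $\varepsilon$, we have $H\psi^-(a,\cdot)\ge0$ on $O$. Outside $O$ we have $\psi^-\le u_*$. Take $\alpha\equiv a$, $\tau=T$ and $\theta=\theta^\alpha$ in \eqref{super}. Comparison then gives $u\ge\psi^-$ on $O$. Hence $u_*(t_0,x_0)\ge\phi(t_0,x_0)+\varepsilon^3$, a contradiction.
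\end{proof}

\begin{remark}\rm
Continuity of $f$ in time plays no role in Theorem \ref{main}. It is used tacitly in the proof of \cite[Theorem 4.4]{DQS}, and cannot simply be dropped from Theorem \ref{visc}. Indeed, if $f=-\one_{\{t=t_0\}}$, $h=-1$ and $g=0$, then $u=0$, and (i) fails for $\phi=0$.
\end{remark}

\appendix
\section{Appendix}

We state the two classical results used in Section \ref{s3}. The first is due to Lebesgue and Hausdorff (see \cite[11.6, 11.7]{Ke}). It does not require the class to be a vector space, which matters here because $R^\varphi_s$ is nonlinear in $\varphi$.

\begin{lemma}\label{baire}
Suppose that a class of bounded real functions on a metric space contains the bounded continuous functions and is closed under pointwise limits of uniformly bounded sequences. Then it contains all bounded Borel functions.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the smallest such class. For bounded continuous $\varphi$, the set $\{\psi\in\mathcal M:\varphi+\psi\in\mathcal M\}$ is again such a class, so it equals $\mathcal M$. The same argument then applies to every $\varphi\in\mathcal M$, and likewise to scalar multiples. So $\mathcal M$ is a vector space, and the functional monotone class theorem applies.
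\end{proof}

\begin{theorem}[Jankov--von Neumann; {\cite[Proposition 7.49]{BS}}, {\cite[18.1]{Ke}}]\label{jvn}
Let $S$ and $\Lambda$ be Polish spaces, and let $B\subset S\times\Lambda$ be a Borel set whose projection is $S$. Then $B$ contains the graph of a map $S\to\Lambda$ that is universally measurable, that is, measurable for the completion of every Borel probability measure on $S$.
\end{theorem}

\small
\begin{thebibliography}{99}

\bibitem{BBP} Barles, G., Buckdahn, R. and Pardoux, E., Backward stochastic differential equations and integral-partial differential equations, \emph{Stochastics Stochastics Rep.} 60 (1997), 57--83.

\bibitem{BS} Bertsekas, D. and Shreve, S., \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press (1978).

\bibitem{BT} Bouchard, B. and Touzi, N., Weak dynamic programming principle for viscosity solutions, \emph{SIAM J. Control Optim.} 49 (2011), 948--962.

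\bibitem{BL} Buckdahn, R. and Li, J., Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations, \emph{SIAM J. Control Optim.} 47 (2008), 444--475.

\bibitem{CTT} Claisse, J., Talay, D. and Tan, X., A pseudo-Markov property for controlled diffusion processes, \emph{SIAM J. Control Optim.} 54 (2016); arXiv:1501.03939.

\bibitem{DM} De Angelis, T. and Milazzo, A., Dynamic programming principle for classical and singular stochastic control with discretionary stopping, arXiv:2111.09608.

\bibitem{DQS} Dumitrescu, R., Quenez, M.-C. and Sulem, A., A weak dynamic programming principle for combined optimal stopping/stochastic control with $\cE^f$-expectations, \emph{SIAM J. Control Optim.} 54 (2016); arXiv:1407.0416. Theorem numbers refer to the arXiv text.

\bibitem{DQS2} Dumitrescu, R., Quenez, M.-C. and Sulem, A., Mixed generalized Dynkin game and stochastic control in a Markovian framework, arXiv:1508.02742.

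\bibitem{ET} El Karoui, N. and Tan, X., Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems, arXiv:1310.3364.

\bibitem{Ke} Kechris, A.S., \emph{Classical Descriptive Set Theory}, Springer (1995).

\bibitem{Kr} Krylov, N.V., \emph{Controlled Diffusion Processes}, Springer (1980).

\bibitem{Ku} Kunita, H., Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms, in \emph{Real and Stochastic Analysis}, Birkh\"auser (2004), 305--373.

\bibitem{LP} Li, J. and Peng, S., Stochastic optimization theory of backward stochastic differential equations with jumps and viscosity solutions of Hamilton--Jacobi--Bellman equations, \emph{Nonlinear Anal.} 70 (2009), 1776--1796.

\bibitem{PRS} Possama\"i, D., Rodrigues, M. and Saplaouras, A., Aggregation of value processes for semi-martingale BSDEs with jumps, arXiv:2609.25126.

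\bibitem{PTZ} Possama\"i, D., Tan, X. and Zhou, C., Stochastic control for a class of nonlinear kernels and applications, \emph{Ann. Probab.} 46 (2018); arXiv:1510.08439.

\bibitem{QS} Quenez, M.-C. and Sulem, A., BSDEs with jumps, optimization and applications to dynamic risk measures, \emph{Stochastic Process. Appl.} 123 (2013), 3328--3357.

\bibitem{ST} Soner, H.M. and Touzi, N., Dynamic programming for stochastic target problems and geometric flows, \emph{J. Eur. Math. Soc.} 4 (2002), 201--236.

\end{thebibliography}
\end{document}
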